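# Robust Time-Optimal Operation of a Gantry Crane with Controlled Hoisting: No Time Penalty for Long Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies minimum-time rest-to-rest motion of a planar gantry crane in which both the cart velocity and the hoist are control inputs. The load is an undamped nonlinear pendulum. The end lengths $L_0,L_f$ are interior to the range of the hoist, and the cart speed limit satisfies $U^2<2g\min(L_0,L_f)$. The residual sway and its first $m$ derivatives with respect to a constant cable-length error $\delta$ are required to vanish.

It is shown that, for every $m$ and all positive limits on hoist speed and acceleration, the minimum time of every sufficiently long move equals the rigid-body time $x_f/U$. For small $\delta$ the residual sway is at most $C|\delta|^{m+1}$, with $C$ independent of the distance.

The onset of this regime is located in the limit of a small hoist speed limit $V$. If $L_0\neq L_f$, it occurs when $V$ is a critical multiple of the constant rate that would finish the hoisting in time $x_f/U$. This multiple is the same for all $m$ and lies between 1 and 1.36. If $L_0=L_f$ and $m\ge1$, it occurs at a distance of order $V^{-1/2}$. The effect is nonlinear: in the small-angle model with a taut cable, no hoist motion gives first-order robustness in the rigid-body time.

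## 1. Introduction

The throughput of a crane depends on how soon its load arrives at rest. A cart with speed limit $U$ needs the rigid-body time $x_f/U$ to travel a distance $x_f$. Sway is ordinarily suppressed by slowing the cart, and it is slowed further when the cable length is uncertain. A basic question for crane automation is how much of this delay is unavoidable.

Auernig and Troger [1] studied time-optimal traversing with hoisting at constant speed. Stein and Singh [2] analyzed the velocity-limited crane with a fixed cable. Keppler [3] solved the force-limited linear problem with one fixed mode, where the time penalty vanishes only at a discrete set of displacements. Mountain and Singh [4], whose work is the starting point here, considered a velocity-limited cart with a constant hoisting rate. They expressed the small-angle solution in Bessel functions and followed the changes in its switching structure.

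Robustness is usually obtained by forcing derivatives of the residual vibration to zero. In the input shapers of Singer and Seering [5], each further derivative adds half a period. Liu and Singh [6] imposed such conditions in time-optimal control through sensitivity states. Mountain and Singh [4] applied them to the cable length. In one of their experiments the rigid-body, optimal and robust maneuvers take 3.80 s, 4.01 s and 4.35 s.

The cable length can also act on the sway. Abdel-Rahman and Nayfeh [7] used it to reduce pendulation. Piccoli and Kulkarni [8] and Ternovski et al. [9] studied time-optimal control of a variable-length pendulum with a fixed pivot. González-Resines et al. [10] designed combined cart and hoist motions by inverse engineering. The closest result is due to Hegerfeldt [11], who showed that a linear oscillator on an acceleration-limited wagon can, in certain parameter ranges, be moved in the time of the bare wagon by switching its frequency. There the frequency may jump, and robustness is not required.

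This paper solves the two-input robust problem for sufficiently long moves of the nonlinear crane. The cart runs at full speed throughout, and the hoist alone removes the sway together with any fixed number of its sensitivities. The mechanism is the dependence of the period on the amplitude. Pendula of slightly different lengths drift apart in phase. Timed hoist pulses can then give them different amplitudes, and so reverse the drift.

Several ideas are borrowed. Reversal of a phase drift underlies echo phenomena [12], and its confinement by a periodic drive is the phase stability of the synchrotron [13]. Steering a parameterized family by one input is the subject of ensemble control [14]. Passing through states with a controllable linearization follows Coron's return method [15]. The norm obtained by averaging is of the kind studied by Bombrun and Pomet [16]. The proofs also use the parameterization of invariant manifolds [17] and Moser's twist theorem [18].

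Section 2 develops the model, and Section 3 poses the problem and states the main theorem. Section 4 shows how the hoist steers the sensitivity states. Section 5 locates the transition to the rigid-body time. Section 6 derives a residual bound that is uniform in the distance.

## 2. System Model

Let $u$ be the cart velocity, $\theta$ the swing angle and $L(t)$ the commanded cable length. The true length is $\Lambda=L+\delta$, where $\delta$ is an unknown constant. The case $\delta=0$ is called *nominal*. This error persists through the maneuver, whereas [4] perturbs $L_0$ with $L_f$ held fixed. The equation of motion is

$$\Lambda\ddot\theta+2\dot L\dot\theta+g\sin\theta+\dot u\cos\theta=0. \tag{1}$$

As in [4], $u$ is commanded and may jump. Equation (1) is then understood through $M=\Lambda^2\dot\theta+\Lambda u\cos\theta$:

$$\dot\theta=\frac{M}{\Lambda^2}-\frac{u\cos\theta}{\Lambda},\qquad \dot M=u\dot L\cos\theta-\Lambda u\dot\theta\sin\theta-g\Lambda\sin\theta. \tag{2}$$

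The load hangs at rest when $\theta=M=\dot L=0$. While $u$ is constant, the tension per unit mass is $g\cos\theta+\Lambda\dot\theta^2-\ddot L$. Throughout the paper it is assumed that

$$0<L_-<L_0,\,L_f<L_+,\qquad 0<U^2<2g\min(L_0,L_f). \tag{3}$$

Here $[L_-,L_+]$ is the range of the hoist. The second condition says that starting the cart does not swing the load up to the horizontal.

### 2.1. Amplitude and phase

Let $u\equiv U$ and $p=\frac12\sqrt{\Lambda/g}\,\dot\theta$. Then

$$\dot\theta=2\sqrt{g/\Lambda}\,p,\qquad \dot p=-\tfrac12\sqrt{g/\Lambda}\,\sin\theta-\frac{3\dot L}{2\Lambda}\,p .$$

Introduce an amplitude $0<k<1$, a phase $\phi$ and a frequency $\omega$ by

$$\sin\frac\theta2=k\operatorname{sn}\Big(\frac{2K\phi}{\pi},k\Big),\qquad p=k\operatorname{cn}\Big(\frac{2K\phi}{\pi},k\Big),\qquad \omega=\frac{\pi}{2K}\sqrt{\frac g\Lambda},$$

where $K=K(k)$ is the complete elliptic integral of the first kind. Write $\zeta=\operatorname{cn}^2(2K\phi/\pi,k)$. Since $k^2=p^2+\sin^2(\theta/2)$,

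$$\dot k=-\frac{3\dot L}{2\Lambda}\,k\zeta. \tag{4}$$

Because $K_k=dK/dk>0$, the frequency can replace $k$ as a coordinate. This gives

$$\dot\omega=\dot L\,A(\omega,\phi,\Lambda),\qquad \dot\phi=\omega+\dot L\,B(\omega,\phi,\Lambda),\qquad A=\frac{\omega}{2\Lambda}\Big(\frac{3kK_k}{K}\,\zeta-1\Big). \tag{5}$$

Both $A$ and $B$ are real analytic and $\pi$-periodic in $\phi$. The form of $B$ is not needed. The function $A$ is even and meromorphic in $\phi$, with a double pole at

$$\phi=i\beta,\qquad \beta=\frac{\pi K(\sqrt{1-k^2})}{2K(k)},\qquad \frac{d\beta}{dk}<0. \tag{6}$$

Let $\mathcal D=(L_-,L_+)\times(0,1/\sqrt2)$. On a compact subset of $\mathcal D$, the quantity $\cos\theta\ge1-2k^2$ is bounded away from zero. The tension is therefore positive there when $|\ddot L|$ is small.

A *family* is a commanded length $L$ together with a smooth map $\delta\mapsto(\omega(\delta),\phi(\delta))$ near $0$, whose nominal point $(L,k)$ lies in $\mathcal D$. Its *dispersion* is $\partial_\delta\omega(0)$.

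When $u=U$, the conditions $\theta=M=0$ mean $\theta=0$ and $\dot\theta=-U/\Lambda$. They define the *rest family*

$$\phi=\pi,\qquad k=k_{\rm r}(\Lambda):=\frac{U}{2\sqrt{g\Lambda}},\qquad \omega=\frac{\pi g}{U}\,\frac{k}{K(k)}. \tag{7}$$

For $k^2<1/2$, differentiation under the integral gives $kK_k\le k^2K/(1-k^2)<K$. Hence the rest families at $L_0$ and $L_f$ have nonzero dispersion.

### 2.2. The averaged hoist

Let $\langle\cdot\rangle$ denote the mean over $0<\phi<\pi$. In view of Eq. (4), define

$$\mathcal V(L,k)=\Big\{\Big(\langle v\rangle,\ -\frac{3k}{2L}\langle v\zeta\rangle\Big):\ v \text{ measurable},\ |v(\phi)|\le1\Big\}. \tag{8}$$

This set is compact, convex and symmetric. It contains $0$ in its interior because $1$ and $\zeta$ are linearly independent. It is thus the unit ball of a norm that depends continuously on $(L,k)$ for $L>0$, $0<k<1$.

The *distance* between two points of $\mathcal D$ is the infimum of the lengths, in this norm, of paths in $\mathcal D$ joining them. Let $S^*$ be the distance from $(L_0,k_{\rm r}(L_0))$ to $(L_f,k_{\rm r}(L_f))$.

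## 3. Time-Optimal Control

Fix $x_f>0$, hoist limits $V,\alpha>0$ and an integer $m\ge0$. Let $\theta(0)=M(0)=0$ for every $\delta$, and define the residual sway $R(\delta)=|\theta(t_f)|+|M(t_f)|$. The problem is to minimize $t_f$, over measurable $u$ and over $L$ with Lipschitz derivative, subject to Eq. (2) and

$$\begin{gathered}
0\le u\le U,\qquad \int_0^{t_f}u\,dt=x_f,\qquad |\dot L|\le V,\qquad |\ddot L|\le\alpha,\qquad L_-\le L\le L_+,\\
L(0)=L_0,\qquad L(t_f)=L_f,\qquad \dot L(0)=\dot L(t_f)=0,\\
|\theta|\le\pi/2\ \text{ for }\delta=0,\qquad R(\delta)=O(\delta^{m+1}).
\end{gathered} \tag{9}$$

The last condition requires the terminal sway and its first $m$ sensitivities to vanish. Denote the infimum by $t_m^*(x_f)$. Clearly $t_m^*\ge x_f/U$. A maneuver with $t_f=x_f/U$ is called *delay-free*, and it necessarily has $u\equiv U$.

The equality $t_m^*=x_f/U$ holds if and only if a delay-free maneuver exists. Indeed, along a sequence with $t_f\to x_f/U$, the cart velocities tend to $U$ in $L^1$ and a subsequence of the hoist motions converges in $C^1$. The solutions of Eq. (2) and their sensitivities then converge, and the constraints (9) pass to the limit.

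**Theorem 1.** *Assume (3), and fix $m\ge0$ and $\alpha>0$.*

*(a) For every $V>0$ there are $X,C,\rho>0$ such that*
$$t_m^*(x_f)=x_f/U\qquad\text{for all }x_f\ge X .$$
*The optimal hoist motion can be chosen smooth and such that, for $|\delta|\le\rho$, the tension is positive on $(0,t_f)$ and $R(\delta)\le C|\delta|^{m+1}$. The constants $C$ and $\rho$ do not depend on $x_f$.*

*(b) Let $L_0\ne L_f$. Then $|L_f-L_0|<S^*<1.36\,|L_f-L_0|$. For every $\eta>0$ and all sufficiently small $V$,*
$$t_m^*=\frac{x_f}{U}\ \text{ if }\ \frac{Vx_f}{U}\ge S^*+\eta,\qquad t_m^*>\frac{x_f}{U}\ \text{ if }\ \frac{Vx_f}{U}\le S^*-\eta .$$

*(c) Let $L_0=L_f$ and $m\ge1$. There are $c_1,c_2>0$ such that, for all sufficiently small $V$, $t_m^*>x_f/U$ if $x_f\le c_1V^{-1/2}$ and $t_m^*=x_f/U$ if $x_f\ge c_2V^{-1/2}$.*

The number $S^*$ does not depend on $m$ or $\alpha$. To interpret part (b), let $V$ be a fixed multiple of the constant rate $U|L_f-L_0|/x_f$, and let $x_f\to\infty$. The delay disappears above the multiple $S^*/|L_f-L_0|$ and persists below it. A speed reserve of 36% is always enough in this limit.

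Each of the two customary simplifications hides the result.

**Proposition 2.** *Let $u\equiv U$ on $[0,t_f]$, with $\theta(0)=M(0)=0$.*

*(i) If $\dot L$ is a nonzero constant and $|\theta|\le\pi/2$, the nominal load does not arrive at rest.*

*(ii) In the small-angle model $\Lambda\ddot\theta+2\dot L\dot\theta+g\theta=0$, no hoist motion with $\ddot L<g$ gives $R(\delta)=O(\delta^2)$.*

*Proof.* (i) Put $Q=\frac12(L\dot\theta+\dot L\theta)^2+gL(1-\cos\theta)$. Equation (1) gives
$$\dot Q=-g\dot L\,(\theta\sin\theta-1+\cos\theta).$$
The bracket is positive for $0<|\theta|\le\pi/2$, so $Q(t_f)\neq Q(0)$. Rest requires $Q=U^2/2$ at both ends.

(ii) The function $y=\Lambda\theta$ satisfies $\ddot y+(g-\ddot L)y/\Lambda=0$, with $y(0)=0$ and $\dot y(0)=-U$ for all $\delta$. Let $y_1=\partial_\delta y$. At $\delta=0$,
$$\frac{d}{dt}(y\dot y_1-\dot yy_1)=\frac{g-\ddot L}{L^2}\,y^2 .$$
If the nominal load arrives at rest, integration gives $Uy_1(t_f)>0$. ∎

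## 4. Steering of the Sensitivity States

From here on $u\equiv U$. When constructing maneuvers we may assume $m\ge1$. A hoist motion *carries* one family to another if the terminal states agree up to $O(\delta^{m+1})$, with phases taken modulo $2\pi$.

### 4.1. A single pulse

Let $\mathcal P$ be the space of real polynomials in $\sigma$ modulo $\sigma^{m+1}$. For $f\in\mathcal P$, write $f_j$ for its coefficients and $\tilde f=f-f_0$. Smooth functions act on $\mathcal P$ by Taylor expansion about the constant term.

Put $\delta=h\sigma$, where the scale $h$ will be chosen small. The augmented state $Z=(L,\omega,\phi)\in\mathbb R\times\mathcal P\times\mathcal P$ obeys

$$\dot L=w,\qquad \dot\omega=wA(\omega,\phi,L+h\sigma),\qquad \dot\phi=\omega+wB(\omega,\phi,L+h\sigma). \tag{10}$$

For $h\ne0$ this is the usual sensitivity system in rescaled units. It depends smoothly on $h$, including at $h=0$.

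Time is divided into steps. A *pulse* is a smooth input $w$ with compact support inside a step $(0,\tau)$. Let $E(Z,w)$ be the state at the end of the step. If $\bar\omega$ is real and $|\omega-\bar\omega|+|h|\le\mu$, the first variation of Eq. (10) gives

$$E(Z,w)=(L,\omega,\phi+\tau\omega)+\int_0^\tau w(t)\big(1,\ A,\ B+(\tau-t)A\big)\,dt+O\big(\mu\|w\|_\infty+\|w\|_\infty^2\big). \tag{11}$$

Here $A$ and $B$ are evaluated at $(\bar\omega,\phi+\bar\omega t,L)$, and the estimate is uniform on compact sets.

**Lemma 3.** *Fix real $\bar\omega,\phi_0,L$ with $0<k<1$, and fix $\tau$. The $2m+3$ functions of $t$*
$$1,\qquad \partial_\phi^jA,\qquad \partial_\phi^jB+(\tau-t)\,\partial_\phi^jA\qquad(0\le j\le m),$$
*evaluated at $(\bar\omega,\phi_0+\bar\omega t,L)$, are linearly independent on every interval.*

*Proof.* A linear relation extends to all real $t$ by analyticity. It has the form $P_1(t)+tP_2(t)=0$ with $P_1,P_2$ periodic, so $P_1=P_2=0$. By (6), $\partial_\phi^jA$ has a pole of order exactly $j+2$. Hence $1,A,\dots,\partial_\phi^mA$ are independent. The identity $P_2=0$ now removes the coefficients of the third group, and $P_1=0$ removes the others. ∎

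Call a state *spread* if $\tilde\omega=0$, $\phi_1\neq0$ and its nominal point lies in $\mathcal D$. Its members share a frequency but differ in phase.

**Lemma 4.** *Let $\mathcal K$ be a compact set of spread states, with $\phi_0$ taken modulo $2\pi$. Let $\tau$ range over a compact subset of $(0,\infty)$. There are $r,C>0$ with the following property. Suppose that $|h|\le r$, that $Z$ is within $r$ of $\mathcal K$, that $w$ is a pulse with $\|w\|_\infty\le r$, and that $|Z'-E(Z,w)|\le r$. Then there is a pulse $w'$ with*
$$E(Z,w+w')=Z',\qquad \|w'\|_{C^1}\le C\,|Z'-E(Z,w)| .$$

*Proof.* Take $Z\in\mathcal K$ and $h=0$. By Eq. (11), the derivative of $E$ at $w=0$, in a direction $w'$, is $\big(\int w',\,F(\tilde\phi),\,G(\tilde\phi)\big)$. Here $F(\xi)$ and $G(\xi)$ are the second and third integrals in Eq. (11), with $\phi$ replaced by $\phi_0+\xi$.

By Lemma 3, a pulse can give arbitrary values to $\int w'$ and to the Taylor coefficients of $F$ and $G$ through order $m$. Since $\phi_1\ne0$, substitution of $\tilde\phi$ for $\xi$ is a bijection of $\mathcal P$. The derivative is therefore onto.

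By compactness, finitely many pulses, rescaled to $(0,\tau)$, span a space on which it is onto for all $Z\in\mathcal K$ and all allowed $\tau$. On this space, for nearby $(Z,h,w)$, the derivative has a uniformly bounded right inverse and the second derivative is uniformly bounded. The inverse function theorem gives the claim. ∎

### 4.2. Arresting the phase drift

The *parked state* over a point of $\mathcal D$, with phase $\psi\in\mathbb R$, is the spread state $(L,\omega_0,\psi+\sigma)$.

**Lemma 5.** *Let a family have nonzero dispersion. There is $C$ such that, for all small $h>0$, all $T\ge4/h$ and all $\psi$, a smooth hoist motion with $|\dot L|+|\ddot L|\le Ch^2$ takes the family, in time $T$, to the parked state with phase $\psi$ over its nominal point. The same holds for the passage from that parked state to the family. The nominal point $(L,k)$ moves by $O(h)$.*

*Proof.* Let $a\neq0$ be the dispersion. With $w=0$ the phase is
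$$\phi(h\sigma)+t\,\omega(h\sigma)=\phi_0+\omega_0t+aht\,\sigma+e(t),$$
where $e$ is affine in $t$, $e(0)=O(h)$ and $\dot e=O(h^2)$.

Choose a smooth function $Y$ on $[0,\infty)$ with $Y(s)=as$ for $s\le1$ and $Y(s)=1$ for $s\ge3$, which is affine near each of its zeros. Choose a smooth $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$\Phi(t)=\phi_0+\omega_0t+\Delta\big(1-\chi(ht-3)\big)+Y(ht)\,\sigma+\chi(ht)\,e(t),$$
where $|\Delta|\le\pi$ is chosen so that $\Phi_0(T)=\psi$ modulo $2\pi$.

The curve $Z(t)=(L,\dot\Phi,\Phi)$ starts at the family and ends at the parked state. It satisfies $\dot\Phi=\omega_0+O(h)$ and $\ddot\Phi=O(h^2)$. Moreover, $\ddot\Phi=0$ unless $ht$ belongs to a fixed compact set on which $Y\ne0$.

Divide $[0,T]$ into equal steps $[t_n,t_{n+1}]$ of length between 1 and 2. On a step that avoids this set, $w=0$ takes $Z(t_n)$ exactly to $Z(t_{n+1})$. On any other step it misses by $O(h^2)$, and $Z(t_n)$ is within $O(h)$ of a fixed compact set of spread states. Lemma 4 then supplies an exact pulse of size $O(h^2)$.

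For the reverse passage, build $\Phi$ backward from time $T$, with $-a$ in place of $a$, and correct the steps in the same way. ∎

### 4.3. Changing the length and the amplitude

Near the threshold, almost all of the hoist's speed is needed for the nominal motion. The sensitivities must then be controlled with what little remains. This is done by placing them on a curve that the averaged dynamics only stretch or contract.

**Lemma 6.** *Let two points of $\mathcal D$ be at distance less than $S$. For all small $\varepsilon>0$ and all $0<h\le\sqrt\varepsilon$, a smooth hoist motion takes the parked state with phase $0$ over the first point to a parked state over the second, with*
$$\text{duration}\le S/\varepsilon,\qquad |\dot L|\le\varepsilon,\qquad |\ddot L|\le C\varepsilon .$$
*The nominal point stays in a fixed compact subset of $\mathcal D$.*

*Proof.* **Step 1: the pulse shape.** Choose a smooth path $(\bar L(s),\bar k(s))$, $0\le s\le S'<S$, joining the two points in $\mathcal D$ with speed less than 1. Make it stationary near $s=0$, $S'/2$ and $S'$. Let $\bar\omega(s)$ be its frequency.

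There is a smooth $v(s,\phi)$ with $|v|<1$ that produces the velocity of the path through formula (8). It can be taken compactly supported in $0<\phi<\pi$ and even about $\pi/2$. To see this, note that $\zeta$ is even about $\pi/2$. The velocities produced by such functions of $\phi$ therefore form a dense convex subset of $\mathcal V$, which contains the interior of $\mathcal V$. A solution at one $s$ extends to nearby $s$ by adding multiples of two fixed pulses, and a partition of unity joins the local solutions. After a cutoff, $v=0$ near $s=0$, $S'/2$ and $S'$.

Evaluating $A$ at $\bar\omega(s)$ and $\bar L(s)$, put
$$F_s(\xi)=\langle v(s,\phi)A(\phi+\xi)\rangle,\qquad f_s(\xi)=F_s(\xi)-F_s(0).$$
Then $\bar L'=\langle v\rangle$ and $\bar\omega'=F_s(0)$. Evenness gives $f_s'(0)=0$.

By Lemma 3 and a partition of unity, there is a smooth $v_*(s,\phi)$, compactly supported in $0<\phi<\pi$, with
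$$\langle v_*\rangle=0,\qquad \langle v_*A(\phi+\xi)\rangle=\xi+O(\xi^{m+1}).$$
Choose a smooth $\kappa(s)$ that is odd about $S'/2$, nonnegative on $[0,S'/2]$ and zero near the ends. Choose it so that each of its zeros has a neighborhood on which $v=0$, and so small that $|v+\kappa^2v_*|<1$.

Replace $v$ by $v+\kappa^2v_*$. The velocity of the path is unchanged. Now $f_s'(0)=\kappa^2$, and $f_s(\xi)=\kappa^2\xi$ modulo $\xi^{m+1}$ near each zero of $\kappa$.

**Step 2: the invariant curve.** Seek $W_s(\xi)=\xi+\sum_{j=2}^mW_{s,j}\xi^j$ with
$$\kappa^2(\xi\partial_\xi)^2W_s=f_s(W_s)\quad\text{modulo }\xi^{m+1}. \tag{12}$$
The coefficient of $\xi^j$ expresses $\kappa^2(j^2-1)W_{s,j}$ through the lower coefficients and those of $f_s$. Where $\kappa\ne0$, there is thus a unique solution, smooth in $s$. It equals $\xi$ near the zeros of $\kappa$, so it extends smoothly across them. Extend all functions of $s$ as constants for $s\geq S'$.

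**Step 3: the reference states.** Define
$$\lambda(t)=\exp\Big(\varepsilon^{-1/2}\int_0^{\varepsilon t}\kappa\,ds\Big)\ge1,\qquad q(t)=W_{\varepsilon t}\big(\lambda(t)\sigma\big)\in\mathcal P .$$
Near both ends, $\lambda=1$ and $q=\sigma$. Set
$$t_0=0,\qquad s_n=\varepsilon t_n,\qquad \tau_n=\pi/\bar\omega(s_n),\qquad t_{n+1}=t_n+\tau_n,$$
and stop at the first $N$ with $s_N\ge S'$. Then $t_N\le S/\varepsilon$ for small $\varepsilon$. Put
$$G_s(\xi)=\Big\langle v(s,\phi)\Big[B(\phi+\xi)+\frac{\pi-\phi}{\bar\omega(s)}A(\phi+\xi)\Big]\Big\rangle ,$$
and define $Z^{(n)}=\big(\bar L(s_n),\ \omega^{(n)},\ n\pi+q(t_n)\big)$, where
$$\omega^{(n)}=\frac{\pi+q(t_{n+1})-q(t_n)}{\tau_n}-\varepsilon\,G_{s_n}(q(t_n)). \tag{13}$$
The states $Z^{(0)}$ and $Z^{(N)}$ are parked over the two given points.

**Step 4: exact tracking.** On step $n$, express all polynomials in the variable $\xi=\lambda(t_n)\sigma$. Equation (10) keeps its form, with $h$ replaced by $h/\lambda(t_n)\le\sqrt\varepsilon$. All estimates below refer to coefficients in $\xi$ and are uniform in $n$.

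Since $\dot\lambda=\sqrt\varepsilon\,\kappa\lambda$, Eq. (12) gives, for $t_n\le t\le t_{n+2}$,
$$q=W_{s_n}(\xi)+O(\sqrt\varepsilon),\qquad \dot q=O(\sqrt\varepsilon),\qquad \ddot q=\varepsilon f_{s_n}(q(t_n))+O(\varepsilon^{3/2}).$$
Hence $Z^{(n)}$ lies within $O(\sqrt\varepsilon)$ of the compact set of spread states $(\bar L(s),\bar\omega(s),\psi+W_s)$, $\psi\in\{0,\pi\}$.

Now take differences in Eq. (13), using $\tau_{n+1}-\tau_n=O(\varepsilon)$.

- The term $\pi/\tau_n$ changes by $\varepsilon\tau_nF_{s_n}(0)+O(\varepsilon^2)$.
- The difference quotient of $q$ changes by $\varepsilon\tau_nf_{s_n}(q(t_n))+O(\varepsilon^{3/2})$.
- The last term changes by $O(\varepsilon^{3/2})$.

Thus
$$\omega^{(n+1)}-\omega^{(n)}=\varepsilon\tau_nF_{s_n}(q(t_n))+O(\varepsilon^{3/2}). \tag{14}$$

Apply the pulse $w(t)=\varepsilon v\big(s_n,\bar\omega(s_n)(t-t_n)\big)$. By Eq. (11), it adds
$$\varepsilon\tau_n\big(\bar L'(s_n),\ F_{s_n}(q(t_n)),\ G_{s_n}(q(t_n))\big)+O(\varepsilon^{3/2})$$
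to the free motion. Equations (13) and (14) show that the result misses $Z^{(n+1)}$ by $O(\varepsilon^{3/2})$. Lemma 4 removes the miss with a pulse of size $O(\varepsilon^{3/2})$. Since $\max|v|<1$, the corrected input satisfies $|w|\le\varepsilon$ and $|\dot w|\le C\varepsilon$ for small $\varepsilon$. ∎

**Proposition 7.** *Let two families have nonzero dispersion, and let their nominal points be at distance less than $S$. There is $C$ such that, for all small $\varepsilon$ and every*
$$T\ge S/\varepsilon+C/\sqrt\varepsilon,$$
*a smooth hoist motion carries the first family to the second in time exactly $T$. It satisfies $|\dot L|\le\varepsilon$ and $|\ddot L|\le C\varepsilon$, and $\dot L$ vanishes near both ends. The nominal point stays in a fixed compact subset of $\mathcal D$. If the two nominal points coincide, the term $S/\varepsilon$ can be omitted.*

*Proof.* Take $h=c\sqrt\varepsilon$, with $c\le1$ so small that the motions of Lemma 5 have $|\dot L|\le\varepsilon$. Park the first family with phase $0$ in time $4/h$. Apply Lemma 6 if the nominal points differ. Spend the remaining time, which is at least $4/h$, on the reverse passage of Lemma 5. ∎

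## 5. Transition to the Rigid-Body Time

This section proves parts (b) and (c) of Theorem 1. The bounds on $S^*$ are derived in Appendix A.

**Existence of delay-free maneuvers.** Apply Proposition 7 to the rest families (7) at $L_0$ and $L_f$, with $\varepsilon=V$ and $T=x_f/U$. For small $V$ we have $CV\le\alpha$, so all the constraints (9) hold. Taking $S=S^*+\eta/2$ gives the existence statement in (b). The last sentence of the proposition gives the one in (c).

**Nonexistence in (b).** Consider delay-free maneuvers with $V\to0$ and $Vt_f\le S^*$. By Eq. (4), the nominal amplitude $k$ is bounded away from zero.

As long as $k\le0.9$, we have $\dot k=O(V)$ and $\dot\phi=\omega+O(V)$. The phase therefore passes through $\pi/2$ modulo $\pi$ at bounded intervals. At those times $k=|\sin(\theta/2)|\le1/\sqrt2$. It follows that $k\le1/\sqrt2+O(V)$ throughout.

The phase starts and ends at multiples of $\pi$, so the maneuver consists of $O(1/V)$ half swings. On a half swing of duration $\tau$, regard $v=\dot L/V$ as a function of $\phi$. The increment of $(L,k)$ is
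$$V\tau\Big(\langle v\rangle,\ -\frac{3k}{2L}\langle v\zeta\rangle\Big)+O(V^2).$$
The polygon through the successive values of $(L,k)$ thus has length at most $Vt_f+o(1)$.

This polygon lies within $O(V)$ of the rectangle $\mathcal D$. Contract it toward an interior point by a factor $1-o(1)$, so that it lies in $\mathcal D$, and reconnect its ends. The length changes by $o(1)$. Hence $S^*\le Vt_f+o(1)$, which excludes $Vx_f/U\le S^*-\eta$ for small $V$.

**Nonexistence in (c).** Consider a delay-free maneuver with $t_f\le cV^{-1/2}$. The nominal point moves by $O(\sqrt V)$ and so stays in a compact subset of $\mathcal D$. Let $\omega_\delta$ and $\phi_\delta$ be the first sensitivities. By Eq. (7), they start at some $a\neq0$ and at $0$. Equation (5) gives
$$|\dot\omega_\delta|+|\dot\phi_\delta-\omega_\delta|\le CV\big(1+|\omega_\delta|+|\phi_\delta|\big).$$
As long as $|\omega_\delta-a|$ and $|\dot\phi_\delta-a|$ are at most $|a|/2$, the right side is $O(V(1+t))$. Both differences are then $O(V(1+t_f)^2)$, which is less than $|a|/4$ if $c$ and $V$ are small.

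By continuity these bounds hold up to $t_f$, so $|\phi_\delta(t_f)|\ge|a|t_f/2>0$. But $R(\delta)=O(\delta^2)$ and Eq. (7) require $\phi_\delta(t_f)=0$. This contradiction completes the proof. ∎

## 6. Robust Control

Vanishing sensitivities give $R(\delta)=O(\delta^{m+1})$, but the implied constant could grow with the length of the move. To prevent this, the load spends most of a long move near a stable periodic swing. That swing may have zero dispersion, so this restriction is removed from Proposition 7 first.

**Lemma 8.** *Given any two families and any $V,\alpha>0$, there is $T_0$ such that, for every $T\ge T_0$, a smooth hoist motion within these limits carries the first to the second in time $T$. The nominal point stays in a compact subset of $\mathcal D$, and the nominal tension has a positive lower bound, both independently of $T$.*

*Proof.* Suppose the first family has zero dispersion. Apply a pulse $\mu w$ on $(0,1)$. By Eq. (5), the dispersion becomes
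$$\mu\int_0^1w(t)\,\big[\phi_\delta\,\partial_\phi A+\partial_\Lambda A\big](\omega_0,\phi_0+\omega_0t,L)\,dt+O(\mu^2),$$
where $\phi_\delta=\partial_\delta\phi(0)$ is real.

At fixed $\omega$, the amplitude $k$ has nonzero derivative in $\Lambda$. By (6), so does $\beta$. The bracket has a triple pole at $\phi=i\beta$, whose leading coefficient is a nonzero multiple of $\phi_\delta-i\,\partial_\Lambda\beta\neq0$. It therefore does not vanish identically on any real interval.

An arbitrarily small pulse thus produces nonzero dispersion. Treat the second family likewise in backward time, and apply Proposition 7 with a small fixed $\varepsilon$. ∎

**Lemma 9.** *For any $V,\alpha>0$ there are a smooth periodic hoist motion within these limits, a family $z^*(\delta)$ and constants $C,\rho>0$ with the following properties. The period map $\Psi_\delta$ fixes $z^*(\delta)$, and*
$$|\Psi_\delta^n(z)-z^*(\delta)|\le C\,|z-z^*(\delta)|\qquad(n\ge0)$$
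*whenever $|\delta|\le\rho$ and $|z-z^*(\delta)|\le\rho$. The nominal periodic orbit stays in $\mathcal D$ with positive tension, and $\dot L$ vanishes near the ends of each period.*

The proof is given in Appendix B.

*Proof of Theorem 1(a).* Let $T_{\rm p}$ be the period in Lemma 9. Let $T_0$ serve in Lemma 8 for two transfers: from the initial rest family to $z^*$, and from $z^*$ to the terminal rest family. For $x_f/U\ge2T_0$, write
$$x_f/U=T_0+nT_{\rm p}+T_1,\qquad n\ge0,\qquad T_0\le T_1<T_0+T_{\rm p}.$$
Perform the first transfer, then $n$ periods of the periodic motion, and then the second transfer in time $T_1$.

After the first transfer, the state is within $C|\delta|^{m+1}$ of $z^*(\delta)$. By Lemma 9 this remains true after $n$ periods, with a constant independent of $n$.

The second transfer has bounded duration and bounded input, and its nominal trajectory lies in a fixed compact set. By Gronwall's inequality, the derivatives of its flow with respect to the initial state and $\delta$, through order $m+1$, are bounded uniformly in $T_1$. Taylor's theorem gives $R(\delta)\le C|\delta|^{m+1}$ on a fixed interval of $\delta$.

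The same estimates keep the perturbed trajectory within $O(|\delta|)$ of the nominal one at all times. The tension is therefore positive after $\rho$ is reduced. ∎

This argument used no special property of the rest families. Instantaneous changes of cart velocity are therefore inessential to part (a).

**Corollary 10.** *Let the cart follow a fixed starting ramp from $0$ to $U$, a cruise at speed $U$, and a fixed stopping ramp. Hold $L=L_0$ on the first ramp and $L=L_f$ on the last. Suppose the first ramp takes the nominal load from rest to an amplitude $0<k<1/\sqrt2$, and that the last ramp does so in backward time. Then, for every $m$, $V$ and $\alpha$ and every sufficiently long cruise, a hoist motion within the limits gives $R(\delta)\le C|\delta|^{m+1}$ for $|\delta|\le\rho$. The constants $C,\rho$ do not depend on the length of the cruise.*

*Proof.* Repeat the preceding proof with the two families produced by the ramps. ∎

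Under this hypothesis, an acceleration-limited or jerk-limited cart can keep its own minimum-time profile on all sufficiently long moves.

## 7. Conclusions

For the undamped planar crane under assumption (3), sway suppression and any fixed order of robustness to a constant cable-length error cost no time on sufficiently long moves. For a slow hoist and $L_0\ne L_f$, the threshold is given to leading order by a distance in the plane of length and amplitude. That distance does not depend on the order of robustness. Neither a nonzero constant hoisting rate nor the small-angle model can exhibit this behavior.

The results have three limitations. First, the robustness is local in $\delta$, and the distance-independent bound is proved only in the setting of part (a), not near the sharp threshold of part (b). Second, the constants $X$ and $\rho$ have not been evaluated. The mechanism depends on the variation of period with amplitude, so for $m\ge1$ the required distance should be expected to be large when $U^2\ll gL$. Third, the minimum time below the threshold is not determined here.

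## Appendix A. Bounds on $S^*$

For $k^2\le1/2$,
$$\langle\zeta\rangle=\frac1K\int_0^{\pi/2}\frac{\cos^2\psi\,d\psi}{\sqrt{1-k^2\sin^2\psi}} .$$
The weight $(1-k^2\sin^2\psi)^{-1/2}$ is increasing and lies in $[1,\sqrt2]$. Hence $1/(1+\sqrt2)\le\langle\zeta\rangle\le1/2$, so that
$$0.24<\langle3\zeta-1\rangle\le0.5. \tag{A.1}$$
For a velocity produced by $v$ in (8),
$$\frac{d}{ds}\ln(k^2L)=-\frac{\langle v(3\zeta-1)\rangle}{L}. \tag{A.2}$$
The quantity $k^2L$ equals $U^2/(4g)$ at both endpoints. Since the norm is symmetric, we may assume $L_f>L_0$.

**Upper bound.** Let $v_r=-1$ where $\phi$ is within $r\pi/2$ of $0$ or $\pi$, and $v_r=1$ elsewhere. Then $\langle v_r\rangle=1-2r$. Put $J(r)=\langle v_r(3\zeta-1)\rangle$, so that $J(0)>0$.

Using $|\operatorname{sn}y|\le|y|$, inequality (A.1) and $K\le K(1/\sqrt2)<1.86$, we obtain
$$J(r)\le0.5-2r\,(2-r^2K^2),\qquad J(0.13)<0 .$$
Thus $J$ has a zero with $r<0.13$. By Eq. (A.2), the curve $k=k_{\rm r}(L)$ can be followed with $dL/ds\ge0.74$ at speed at most 1. Therefore
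$$S^*\le\frac{L_f-L_0}{0.74}<1.36\,(L_f-L_0).$$

**Lower bound.** Consider a path of speed at most 1 and duration $S$ joining the endpoints. Since $1-v\ge0$ and $3\zeta-1\le2$,
$$-\langle v(3\zeta-1)\rangle\le-0.24+2\,(1-dL/ds).$$
Integration of Eq. (A.2) gives
$$0\le-\frac{0.24\,S}{L_+}+\frac{2\,\big(S-(L_f-L_0)\big)}{L_-} .$$
Hence $S^*\,(1-0.12L_-/L_+)\ge L_f-L_0$, and so $S^*>L_f-L_0$.

## Appendix B. A Stable Periodic Swing

Two classical results are used [18, §§23, 32–34].

*Birkhoff normal form.* Let an analytic area-preserving map have a fixed point with multipliers $e^{\pm i\vartheta_0}$, where $e^{ij\vartheta_0}\ne1$ for $1\le j\le4$. In suitable analytic coordinates it has the form
$$z\mapsto z\,e^{i(\vartheta_0+b|z|^2)}+O(|z|^4). \tag{B.1}$$
The coordinates and $b$ depend continuously on parameters. The condition $b\ne0$ is independent of coordinates and is an open condition on the derivatives of the map through order three.

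*Moser's small twist theorem.* Consider an analytic map
$$(\vartheta,\varrho)\mapsto(\vartheta+\vartheta_0+\gamma\varrho+g_1,\ \varrho+g_2),\qquad 1\le\varrho\le2,\quad 0<|\gamma|\le1,$$
under which every closed curve around the annulus meets its image. Suppose $|g_1|+|g_2|\le\varepsilon_0|\gamma|$ on a fixed complex neighborhood of the annulus, where $\varepsilon_0>0$ is a sufficiently small constant independent of $\vartheta_0$ and $\gamma$. Then there is an invariant closed curve around the annulus.

*Proof of Lemma 9.* Fix a point of $\mathcal D$ with length $L$ and frequency $\bar\omega$, and let $P=2\pi/\bar\omega$. By Lemma 3 with $m=3$, there is a pulse $w$ on $(0,P)$ with $\int w=0$ and
$$F(\phi):=\int_0^Pw(t)A(\bar\omega,\phi+\bar\omega t,L)\,dt=-\frac{\phi+\phi^3}{P}+O(\phi^4).$$
Repeat the pulse $\mu^2w$ periodically, and write $\omega=\bar\omega+\mu y$. For $\delta=0$, Eq. (5) shows that one repetition acts, modulo $2\pi$, by
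$$(\phi,y)\mapsto(\phi,y)+\mu\,\big(Py,\ F(\phi)\big)+O(\mu^2).$$
The remainder estimate also holds for derivatives in $(\phi,y)$.

Take $\mu=1/N$, and let $\Psi_\delta$ be the map for $N$ repetitions. The displayed map is a perturbed Euler step. As $N\to\infty$, the map $\Psi_0$ therefore converges near the origin, with all derivatives, to the time-one map of
$$\phi'=Py,\qquad y'=F(\phi),\qquad\text{that is,}\qquad \phi''=-\phi-\phi^3+O(\phi^4).$$
Small oscillations of this equation with amplitude $r$ have frequency $1+\frac38r^2+o(r^2)$. Its time-one map thus has multipliers $e^{\pm i}$ and $b\ne0$.

Fix $N$ large. The hoist limits hold, and the nominal orbit stays in $\mathcal D$ with positive tension. Each $\Psi_\delta$ is analytic and preserves $d\theta\wedge dM$. By the implicit function theorem, it has a fixed point $z^*(\delta)$ that is smooth in $\delta$ near $0$. There it has the normal form (B.1), with $b$ bounded away from zero and with a remainder bound uniform in $\delta$.

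On the annulus $|z|^2=r^2\varrho$, $1\le\varrho\le2$, the map (B.1) has $\gamma=br^2$ and $g_1,g_2=O(r^3)$. Area preservation gives the intersection property. For all small $r$, uniformly in small $\delta$, the twist theorem yields an invariant curve in $r\le|z|\le\sqrt2\,r$. An orbit starting at $|z|=r$ never leaves the region bounded by that curve. Returning to the original coordinates gives the stated inequality. ∎
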